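# Sharp Dimension-Free Rates for the Reflection-Projection Method with Two Inconsistent Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reflection-projection method of Bauschke and Kruk alternates a reflection in one closed convex set with a projection onto another. When the distance between the sets is attained, it produces convergent but nonmonotone estimates of the gap vector.

We show that the error of the $k$th estimate is $O(\ln k/\sqrt k)$, relative to the initial distance and uniformly in the dimension. The logarithm cannot be removed: for each $k$, our bound is attained within a factor of 100 by a self-dual cone and an affine subspace of codimension two in $\mathbb R^{6k+2}$.

For an affine subspace and a symmetric cone, such as the nonnegative orthant or the positive-semidefinite cone, the exact worst-case order is $1/\sqrt k$. For an affine subspace and the orthant, the worst-case distance between iterates two steps apart is of order $1/\sqrt k$, whereas for iterates four steps apart it is of order $1/k$.

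**Key Words.** Inconsistent feasibility problems, projection methods, lower bounds, self-dual cones, symmetric cones.

## 1. Introduction

In all that follows, $A$ and $B$ are nonempty closed convex subsets of a Euclidean space $\mathbb X$. Their projectors are $P_A$ and $P_B$, and $R_B:=2P_B-I$. Put
$$v:=P_{\mathrm{cl}(B-A)}(0),\qquad \delta:=\|v\|,\qquad E:=\{a\in A: d(a,B)=\delta\}.$$
Thus $v$ is the gap vector. Except in Remark 3.1, we assume that the gap is attained, that is, $E\ne\emptyset$. Given $a_0\in A$, the method of reflection-projection (Ref. 1) computes
$$b_k:=R_Ba_k,\qquad a_{k+1}:=P_Ab_k.$$
A starting point outside $A$ merely shifts the index by one. We write
$$v_k:=(b_k-a_{k+1})/2,\qquad p_k:=(a_k+a_{k+1})/2,\qquad \rho:=d(a_0,E).$$

Bauschke and Kruk proved that $(a_k)$ converges if $B$ is an obtuse cone that meets $A$. For disjoint sets, $(a_k)$ may oscillate forever, yet $v_k\to v$ (Ref. 1, Lemma 7.2). Their test for infeasibility rests on this limit. They gave no rate, and they pointed out an obstacle to the usual arguments: $(\|v_k\|)$ need not decrease (Ref. 1, Remark 7.3).

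Our purpose is to determine what this lack of monotonicity costs. The following table gives the order of the supremum of $\|v_k-v\|/\rho$, taken over all dimensions.

| $B$ | $A$ | Worst-case order |
|---|---|---|
| closed convex set | closed convex set | $\ln k/\sqrt k$ |
| polyhedral obtuse cone | affine subspace | $\ln k/\sqrt k$ |
| self-dual cone | affine subspace | $\ln k/\sqrt k$ |
| symmetric cone | affine subspace | $1/\sqrt k$ |

The two applications treated in Ref. 1, the orthant and the semidefinite cone, therefore have a better rate than obtuseness or even self-duality can guarantee. Our proof of that rate uses square roots in the cone. As a by-product of the general upper bound, we also find that $(p_k)$ converges, which answers the question in Ref. 1, Remark 7.2.

For comparison, alternating projections is the projected gradient method for $\frac12d^2(\cdot,B)$ with step size 1. Its iterates satisfy $d^2(a_k,B)-\delta^2\le\rho^2/k$ (Ref. 2, Theorem 10.21), so it estimates $v$ within $\rho/\sqrt k$ for every pair of sets. Reflection-projection corresponds to the borderline step size 2. This value lies outside the exact constant-step analyses of gradient descent (Refs. 3, 4) and of the relaxed proximal point method (Ref. 5). We know of no earlier rate for the last estimate $v_k$.

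Logarithmic losses at the last iterate are known for subgradient methods (Refs. 6, 7). From Ref. 6 we borrow the idea of comparing the orbit with one of its own earlier points. Our dyadic averaging is a standard device for functions of bounded mean oscillation (Ref. 8). Prescribing an orbit first and fitting the problem to it afterwards is the approach of performance estimation (Ref. 9).

Section 2 collects elementary estimates. The upper bound is proved in Section 3 and the matching example is built in Section 4. Sections 5 and 6 treat symmetric cones and the orthant, and Section 7 concludes.

## 2. Preliminaries

For a closed convex cone $K$, let $K^\oplus:=\{x:\inf\langle x,K\rangle\ge0\}$. The cone is obtuse if $K^\oplus\subseteq K$ and self-dual if $K^\oplus=K$.

**Fact 2.1.**

(i) Projectors and reflectors are nonexpansive, and $\langle x-P_Ax,a-P_Ax\rangle\le0$ for $a\in A$.

(ii) We have $q=P_Kx$ if and only if $q\in K$, $q-x\in K^\oplus$, and $\langle q,q-x\rangle=0$. If $K$ is obtuse, then $R_Kx\in K$.

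(iii) If $e\in E$, then $P_Be=e+v$ and $P_A(e+v)=e$.

**Proof.** See Ref. 1, Facts 2.1, 2.2 and 7.1, Lemma 2.1, and Remark 2.2. □

The case $\rho=0$ is trivial. In the rest of this section and in the proofs of all upper bounds, we rescale so that $\rho=1$, and we fix $e\in E$ with $\|a_0-e\|=1$. Set
$$q_j:=P_Ba_j=p_j+v_j,\qquad \varepsilon_j:=\|v_j\|^2-\delta^2,\qquad \Delta_j:=\|a_j-e\|^2-\|a_{j+1}-e\|^2,$$
$$D_{i,j}:=\|a_i-a_j\|^2,\qquad \lambda_{i,j}:=D_{i,j}-D_{i+1,j+1}.$$
Since $v_j\in B-A$, we have $\|v_j-v\|^2\le\varepsilon_j$. The parallelogram law gives
$$\|a_{j+1}-p_i\|^2-\|a_j-p_i\|^2=\tfrac12(D_{i,j+1}-D_{i+1,j}-\lambda_{i,j}).\tag{1}$$

**Lemma 2.1.** For $i,j\ge0$, the following hold.

(i) $\|a_{j+1}-c\|^2\le\|a_j-c\|^2+2\|c-p\|^2-2\|v_j\|^2$ for all $c\in B$ and $p\in A$.

(ii) $\lambda_{i,j}\ge4\|v_i-v_j\|^2+4\langle v_i-v_j,a_{i+1}-a_{j+1}\rangle$, and both terms on the right are nonnegative.

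(iii) $\Delta_j\ge4\|v_j-v\|^2$. If $j\ge1$, then $\varepsilon_j\le\Delta_j/2+\Delta_{j-1}/4$.

**Proof.** We use $b_j=a_{j+1}+2v_j$ and $\langle v_j,a_{j+1}-p\rangle\ge0$ for $p\in A$.

(i) Since $R_Bc=c$,
$$\|a_j-c\|^2\ge\|b_j-c\|^2\ge\|a_{j+1}-c\|^2+4\|v_j\|^2-4\langle v_j,c-p\rangle.$$
Now use $2\langle v_j,c-p\rangle\le\|v_j\|^2+\|c-p\|^2$.

(ii) Expand the right side of $D_{i,j}\ge\|b_i-b_j\|^2$.

(iii) Since $R_Be=e+2v$, the same expansion gives
$$\Delta_j\ge4\|v_j-v\|^2+4\langle v,e-a_{j+1}\rangle.$$
The last term is nonnegative by Fact 2.1. Taking $c=e+v$ and $p=e$ in (i) yields
$$2\varepsilon_j\le\Delta_j+2\langle v,e-a_j\rangle\le\Delta_j+\Delta_{j-1}/2.\qquad\square$$

In particular, $D_{i+t,j+t}$ is nonincreasing in $t$, and
$$\sum_{j\ge0}\|v_j-v\|^2\le\frac14,\qquad\sum_{j\ge1}\varepsilon_j\le\frac34,\qquad\sum_{t\ge0}\lambda_{i+t,j+t}\le D_{i,j}\le4.\tag{2}$$

**Lemma 2.2.** Suppose that $A$ is affine and $B$ is a cone. Put $r_j:=q_j-a_j\in B^\oplus$ and $\sigma_{i,j}:=\langle r_i,q_j\rangle\ge0$. Then
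$$\lambda_{i,j}=4\|v_i-v_j\|^2+4\sigma_{i,j}+4\sigma_{j,i},\tag{3}$$
$$D_{i,j+1}-D_{i+1,j}=4(\varepsilon_i-\varepsilon_j)+4(\sigma_{i,j}-\sigma_{j,i}).\tag{4}$$

**Proof.** We have $\|a_j\|=\|b_j\|$ and $b_j-a_j=2r_j$, so $4\sigma_{j,i}=\|a_j-q_i\|^2-\|b_j-q_i\|^2$. Every $v_i$ is orthogonal to $A-A$. Hence, by (1),
$$8\sigma_{j,i}=\lambda_{i,j}+D_{i+1,j}-D_{i,j+1}+4(\varepsilon_i-\varepsilon_j)-4\|v_i-v_j\|^2.$$
Interchange $i$ and $j$, then add and subtract. □

## 3. Upper Bound for Two Convex Sets

The first lemma bounds the error of $v_k$ by the motion of the iterates over even lags.

**Lemma 3.1.** Let $k\ge1$ and $N:=\lceil\log_2k\rceil$. Then
$$\|v_k-v\|\le\frac{\rho}{2\sqrt k}+\frac14\sum_{\nu=0}^{N-1}2^{-\nu/2}\|a_{k+2^{\nu+1}}-a_k\|.$$

**Proof.** Let $M_\nu:=2^{-\nu}\sum_{0\le t<2^\nu}v_{k+2t}$. Then $M_0=v_k$, and $\|M_N-v\|\le1/(2\sqrt k)$ by (2). Moreover,
$$M_{\nu+1}-M_\nu=2^{-\nu-1}\sum_{0\le t<2^\nu}(v_{k+2t+2^{\nu+1}}-v_{k+2t}).$$
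By Lemma 2.1(ii) and (2), the squared norms of the summands add up to at most $D_{k,k+2^{\nu+1}}/4$. Apply the Cauchy-Schwarz inequality and sum over $\nu$. □

**Theorem 3.1.** Suppose that $E\ne\emptyset$, and let $k,m\ge1$. Then:

(i) $\sum_{i\ge1}\|a_{i+2m}-a_i\|^2\le7m\rho^2$, and $\|a_{k+2m}-a_k\|\le\rho\sqrt{7m/k}$.

(ii) $\|v_k-v\|\le\rho\,(\ln k+2)/\sqrt k$.

(iii) The sequences $(a_{2j})$ and $(a_{2j+1})$ converge, and $(p_j)$ converges to a point of $E$.

**Proof.** (i) Let $i\ge0$ and $j\ge1$. Lemma 2.1(i) with $c=q_i$ and $p=p_i$, together with (1), gives
$$D_{i,j+1}-D_{i+1,j}\le\lambda_{i,j}+4(\varepsilon_i-\varepsilon_j)+4\langle v_i,a_{j+1}-a_j\rangle.$$
By Fact 2.1(i) and Lemma 2.1(ii),
$$4\langle v_i,a_{j+1}-a_j\rangle\le4\langle v_i,a_{i+1}-a_j\rangle\le4\langle v_i-v_{j-1},a_{i+1}-a_j\rangle\le D_{i,j-1}-D_{i+1,j}.$$
Therefore
$$D_{i,j+1}\le D_{i,j-1}+\lambda_{i,j}+4(\varepsilon_i-\varepsilon_j).\tag{5}$$
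Take $j=i+2m-1$ and sum over $i\ge1$. By (2),
$$\sum_{i\ge1}D_{i,i+2m}\le\sum_{i\ge1}D_{i,i+2m-2}+7.$$
Induction on $m$ proves the first claim. The second follows because the summands are nonincreasing.

(ii) By (i) and Lemma 3.1,
$$\sqrt k\,\|v_k-v\|\le\tfrac12+\tfrac{\sqrt7}4\lceil\log_2k\rceil\le\ln k+2.$$

(iii) The sequence $(a_{2j})$ is bounded. By (i), each of its cluster points is fixed by the nonexpansive map $(P_AR_B)^2$, and is therefore its limit. By continuity, $(a_{2j+1})$ converges too. Hence $(p_j)$ converges, and its limit lies in $E$ because $d(p_j,B)\le\|v_j\|\to\delta$. □

**Remark 3.1.** Unattained Gap. The limit $v_k\to v$ holds even if $E=\emptyset$, as can happen for the semidefinite cone. Indeed, Lemma 2.1(i), (ii) and inequality (5) do not use $E$. By (5) with $j=i+1$, the sequence $(D_{i,i+1}+4\varepsilon_i)$ is nonincreasing. So is $(D_{i,i+1})$, and thus $(\varepsilon_i)$ converges. Summing Lemma 2.1(i) shows that $\lim\|v_j\|\le\|c-p\|$ for all $c\in B$ and $p\in A$. Hence $\varepsilon_j\to0$.

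## 4. Lower Bound for Self-Dual Cones

**Theorem 4.1.** For every $k\ge1$, there exist a self-dual cone $B\subseteq\mathbb R^{6k+2}$, an affine subspace $A$ of codimension two, and a point $a_0\in A$ such that $\delta=1$, $E\ne\emptyset$, $\rho\le1$, and
$$\|v_k-v\|\ge\frac{\ln k+2}{100\sqrt k}.$$
The same holds with a polyhedral obtuse cone in place of the self-dual cone.

In our example, the iterate stores the list of all future errors. Each iteration releases the first entry and shifts the others. Two copies of the storage space are used in turn. This makes the conditions for realizing the orbit hold automatically for indices of equal parity. The next lemma supplies the remaining conditions.

### 4.1. A Sequence with a Logarithmic Peak

For finitely supported real sequences $f$ and $g$, define
$$W_{i,j}(f,g):=\sum_{t\ge0}(f_{i+t}+f_{i+t+1})(g_{j+t}-g_{j+t+1}).$$

**Lemma 4.1.** For every $k\ge1$, there is a nonnegative sequence $(u_t)_{t\ge0}$, vanishing for $t\ge3k$, such that
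$$\sum_tu_t^2\le\frac14,\qquad u_k\ge\frac{\ln k+2}{100\sqrt k},\qquad W_{i,j}(u,u)\ge0\quad(0\le i,j\le k).$$

**Proof.** Let $T_w(t):=\max\{1-|t|/w,0\}$ for $t\in\mathbb Z$. Below, $w$ and $w'$ range over those of the numbers $1,4,16,\dots$ that are at most $k$. Put
$$f_t:=\frac17\sum_wT_w(t-k),\qquad g_t:=\max\{3-t/k,0\},\qquad u_t:=\frac{f_t+g_t}{10\sqrt k},$$
where $g$ and $u$ are indexed by $t\ge0$.

Step 1. Size. Since $\sum_tT_w(t)=w$, we have $\|f\|_1\le4k/21$ and $\|f\|_2\le2\sqrt k/7$. Also, $\|g\|_2^2\le14k$, so $\|u\|_2\le1/2$. The bound on $u_k$ follows from $g_k=2$ and $f_k\ge(\log_4k)/7\ge(\ln k)/10$.

Step 2. $W_{i,j}(f,f)\ge-1$. The sequence $f$ is nondecreasing up to index $k$, and $j\le k$. Extending the sum to all $t\in\mathbb Z$ therefore adds only nonpositive terms. With $n:=i-j$, we obtain
$$49\,W_{i,j}(f,f)\ge\sum_{w,w'}\chi_{w,w'}(n),\qquad\chi_{w,w'}(n):=(T_w*T_{w'})(n+1)-(T_w*T_{w'})(n-1).$$
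Suppose that $w\le w'$. We use three properties of $\chi=\chi_{w,w'}$.

(a) $\chi(n)=0$ if $|n|\ge2w'$.

(b) $|\chi(n)|\le2w/w'$, because $T_{w'}$ is $(1/w')$-Lipschitz and $\|T_w\|_1=w$.

(c) $|\chi(n)|\le8|n|/w'$. Indeed, the second difference of $T_{w'}$ has $\ell^1$-norm $4/w'$, so every second difference of $T_w*T_{w'}$ has modulus at most $4/w'$. Each increment of $\chi$ is a sum of two of these, and $\chi(0)=0$.

The geometric mean of the bounds (b) and (c) is $4\sqrt{w/w'}\sqrt{|n|/w'}$. Summing two geometric series gives
$$\sum_{w,w'}|\chi_{w,w'}(n)|\le8\sum_{w'>|n|/2}\sqrt{|n|/w'}\sum_{w\le w'}\sqrt{w/w'}\le8\cdot2\sqrt2\cdot2<49.$$

Step 3. The remaining terms. Since $g$ is nonincreasing, $W_{i,j}(f,g)\ge0$. All summands of $W_{i,j}(g,g)$ are nonnegative, and those with $t<k$ are at least $2/k$. Thus $W_{i,j}(g,g)\ge2$. Summation by parts gives
$$W_{i,j}(g,f)=(g_i+g_{i+1})f_j-\sum_{t\ge1}(g_{i+t-1}-g_{i+t+1})f_{j+t}\ge-\frac2k\|f\|_1\ge-\frac8{21}.$$
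Altogether, $W_{i,j}(f+g,f+g)\ge2-1-8/21>0$. □

### 4.2. Proof of Theorem 4.1

Step 1. The orbit. Take $u$ from Lemma 4.1. Define $y_j:=(u_j,\dots,u_{j+3k-1})\in\mathbb R^{3k}$ and
$$x_j:=\begin{cases}(2y_j,0),&j\text{ even},\\(0,2y_j),&j\text{ odd}.\end{cases}$$
Then $\|x_j\|\le1$ and
$$\langle y_i,y_j\rangle-\langle y_{i+1},y_{j+1}\rangle=u_iu_j.\tag{6}$$
In $\mathbb R^{6k}\times\mathbb R\times\mathbb R$, let
$$A:=\mathbb R^{6k}\times\{0\}\times\{-1\},\qquad a_0:=(x_0,0,-1),\qquad\hat v:=(0,0,1).$$
For $0\le j\le k$, let
$$\hat q_j:=\big((x_j+x_{j+1})/2,\ u_j,\ 0\big),\qquad\hat r_j:=\big((x_{j+1}-x_j)/2,\ u_j,\ 1\big).$$
Denote by $S$ the set consisting of $\hat v$ and all the $\hat q_j$ and $\hat r_j$.

Step 2. Any two vectors of $S$ have a nonnegative inner product. This is clear if one of them is $\hat v$. The vectors $\hat q_j$ have nonnegative entries. Also, $\langle\hat r_i,\hat r_j\rangle\ge0$, because the first components have norm at most 1. Finally, (6) yields
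$$\langle\hat r_i,\hat q_j\rangle=\begin{cases}\langle y_{i+1},y_{j+1}\rangle-\langle y_i,y_j\rangle+u_iu_j=0,&i-j\text{ even},\\[2pt]\langle y_{i+1},y_j\rangle-\langle y_i,y_{j+1}\rangle+u_iu_j=W_{i,j}(u,u)\ge0,&i-j\text{ odd}.\end{cases}$$

Step 3. The cone. We use the extension argument of Barker and Foran (Ref. 10). By Zorn's lemma, $S$ lies in a maximal set $B$ whose elements have pairwise nonnegative inner products. Then $B\subseteq B^\oplus$. Any point of $B^\oplus$ could be added to $B$, so maximality gives $B=B^\oplus$. Thus $B$ is a self-dual closed convex cone.

For the polyhedral version, take $B:=S^\oplus$. Then $B^\oplus$ is the convex cone generated by $S$, which lies in $B$. In both cases, $S\subseteq B\cap B^\oplus$.

Step 4. The iterates. Suppose that $j\le k$ and $a_j=(x_j,0,-1)=\hat q_j-\hat r_j$. Since $\langle\hat q_j,\hat r_j\rangle=0$, Fact 2.1(ii) gives $P_Ba_j=\hat q_j$. Hence
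$$b_j=(x_{j+1},2u_j,1),\qquad a_{j+1}=(x_{j+1},0,-1),\qquad v_j=(0,u_j,1).$$
By induction, these formulas hold for all $j\le k$.

Final Step. Since $\hat v\in B^\oplus$, the last coordinate is nonnegative on $B$. Moreover, $0\in B$ and $-\hat v\in A$. Therefore $v=\hat v$, $-\hat v\in E$, and $\rho\le\|x_0\|\le1$. It follows that $\|v_k-v\|=u_k$, and Lemma 4.1 completes the proof. □

**Remark 4.1.** Obtuseness and Consistency. Together, these two hypotheses exclude the logarithm. Suppose that $B$ is an obtuse cone that meets $A$. We have
$$2\|v_k\|=d(b_k,A)\le\|b_k-a_k\|=2d(a_k,B).$$
Lemma 2.1(i) with $c=q_j$ and $p=p_j$ shows that $d(a_j,B)$ is nonincreasing. Since $b_j\in B$, we also have $d(a_{j+1},B)\le2\|v_j\|$. Now (2) gives $\|v_k\|\le\rho/\sqrt k$.

Neither hypothesis suffices alone. Theorem 4.1 shows this for obtuseness. For consistency, delete the last coordinate in the example and let $B$ be the convex cone generated by the $\hat q_j$. Then $0\in A\cap B$, and the error at step $k$ is still $u_k$.

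**Remark 4.2.** Averaging. Let $1\le\ell\le k$ and $k-\ell\le j\le k$. Each tent with $w\ge2\ell$ contributes at least $1/14$ to $f_j$, and $g_j\ge2$. Hence $u_j\ge\ln(k/\ell)/(200\sqrt k)$. Every convex combination of $v_{k-\ell},\dots,v_k$ has at least this error. Averaging the last $o(k)$ estimates therefore cannot restore the order $1/\sqrt k$.

## 5. Symmetric Cones

A cone $K$ is symmetric if it is the set of squares for a unital Jordan product $\circ$ on $\mathbb X$ that satisfies $\langle x\circ y,z\rangle=\langle y,x\circ z\rangle$. Examples are the orthant, the second-order cone, the semidefinite cone with $x\circ y=(xy+yx)/2$, and products of these.

**Fact 5.1.** A symmetric cone $K$ is self-dual, and each of its points has a square root in $K$. For $r\in K$, the operator $x\mapsto r\circ x$ is positive semidefinite. Every $h\in\mathbb X$ can be written as $\sum_i\mu_ic_i$, with mutually orthogonal nonzero idempotents $c_i\in K$ such that $h\circ c_i=\mu_ic_i$.

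**Proof.** See Ref. 11, Chapter III. □

The next lemma is the only consequence of symmetry that we need. Its norm estimate is a variant of the Powers-Størmer inequality (Ref. 12).

**Lemma 5.1.** Let $K$ be symmetric, let $x,y\in K$, and put $z:=\sqrt x\circ\sqrt y$. Then $\|z-x\|\le\|y-x\|$, and
$$\langle r,z\rangle^2\le\langle r,x\rangle\langle r,y\rangle\qquad\text{for all }r\in K.$$

**Proof.** The displayed inequality is Cauchy-Schwarz for the form $\langle r\circ\cdot,\cdot\rangle$.

Let $h:=\sqrt x-\sqrt y=\sum_i\mu_ic_i$ and $s:=\sqrt x+\sqrt y$. Since $s\pm h\in K$, we have $\langle s,c_i\rangle\ge|\mu_i|\|c_i\|^2$. Since $x-y=h\circ s$, it follows that $|\langle x-y,c_i\rangle|\ge\mu_i^2\|c_i\|^2$. Bessel's inequality gives $\|x-y\|\ge\|h\circ h\|$. Finally, $2(z-x)=(y-x)-h\circ h$. □

**Theorem 5.1.** There is an absolute constant $C$ with the following property. Suppose that $B$ is a symmetric cone, $A$ is affine, and $E\ne\emptyset$. Then, for all $k\ge1$:

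(i) $\|a_{k+n}-a_k\|\le C\rho\,(k^{-1/2}+n/k)$ for every even $n\ge2$.

(ii) $\|v_k-v\|\le C\rho/\sqrt k$.

(iii) $d^2(p_k,B)-\delta^2\le C\rho^2/k$.

**Proof.** Fix $n=2m$ and $s\ge1$. Put
$$h_j:=a_{j+n}-a_j,\qquad\theta(s):=\max\{\|a_{s+l}-a_s\|:0\le l\le n,\ l\text{ even}\}.$$
The function $\theta$ is nonincreasing and at most 2. We shall derive a recursion for it.

Step 1. Geometric means. Let $z_j:=\sqrt{q_j}\circ\sqrt{q_{j+1}}$ and $\eta_j:=z_j-p_j-v$. We have
$$\|q_{j+1}-q_j\|^2=D_{j,j+2}/4+\|v_{j+1}-v_j\|^2,\qquad \eta_j=(z_j-q_j)+(v_j-v).$$
Hence Lemma 5.1, Theorem 3.1(i), and (2) give
$$\sum_{j\ge1}\|z_j-q_j\|^2\le3,\qquad\sum_{j\ge1}\|\eta_j\|^2\le9.\tag{7}$$
By Fact 2.1, $v\in B$ and $\langle v,p_j+v\rangle=\langle v,e+v\rangle=0$. Thus $\langle v,q_j\rangle=\langle v,v_j-v\rangle\le\varepsilon_j/2$. Lemma 5.1 now yields
$$|\langle v,\eta_j\rangle|=|\langle v,z_j\rangle|\le(\varepsilon_j+\varepsilon_{j+1})/4.$$
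By (2) and (7), the numbers $c_{j,t}:=\langle v_{j+t},\eta_j\rangle$ therefore satisfy
$$\sum_{j\ge1}|c_{j,t}|\le\tfrac32+\tfrac38\le2\qquad(t\ge0).\tag{8}$$

Step 2. Motion of the projections. Let $Z^2:=\sum_{j\ge s}\|q_{j+n}-q_j\|^2$, which is finite by Theorem 3.1(i). By (7),
$$\sum_{j\ge s}\langle q_{j+n}-q_j,z_{j+n}-z_j\rangle\ge Z^2-2\sqrt3\,Z\ge Z^2/2-6.\tag{9}$$
On the left, substitute
$$q_{j+n}-q_j=\sum_{t=0}^{n-1}(r_{j+t}+r_{j+t+1}-2v_{j+t}),$$
which follows from $q_{i+1}-r_{i+1}=a_{i+1}=q_i+r_i-2v_i$.

For $0\le t\le n$ and $l\in\{0,n\}$, Lemma 5.1, (3), and (2) give
$$\sum_{j\ge s}|\langle r_{j+t},z_{j+l}\rangle|\le\sum_{j\ge s}\sqrt{\sigma_{j+t,j+l}\,\sigma_{j+t,j+l+1}}\le\tfrac14\sqrt{D_{s+t,s+l}D_{s+t,s+l+1}}\le\frac{\theta(s)}2.$$
The last inequality holds because one of the two lags is even and at most $n$. This is the gain provided by the geometric mean. The terms containing $r$ thus contribute at most $2n\theta(s)$ to (9).

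For the other terms, we use $v_{j+t}\perp A-A$ and sum by parts:
$$-2\sum_{j\ge s}\langle v_{j+t},z_{j+n}-z_j\rangle=2\sum_{j=s}^{s+n-1}c_{j,t}+2\sum_{j\ge s}\langle v_{j+t+n}-v_{j+t},\eta_{j+n}\rangle.$$
By (2), (3), and (7), the last term is at most $3\theta(s)$. Consequently,
$$Z^2\le12+10n\theta(s)+4\sum_{t=0}^{n-1}\sum_{j=s}^{s+n-1}|c_{j,t}|.\tag{10}$$

Step 3. Consecutive $h_j$ cannot cancel much. Put
$$H_j:=D_{j,j+1}-D_{j+m,j+m+1},\qquad F_{j,l}:=D_{j+m-l,j+m+l+1}-D_{j+m-l+1,j+m+l}.$$
Then $H_j\ge0$ and $\sum_jH_j\le4m$. Polarization and telescoping give
$$\begin{aligned}2\langle h_j,h_{j+1}\rangle&=D_{j,j+n+1}+D_{j+1,j+n}-D_{j,j+1}-D_{j+n,j+n+1}\\&=H_{j+m}-H_j+\sum_{l=1}^mF_{j,l}+\sum_{l=1}^{m-1}F_{j,l}.\end{aligned}$$
By (3) and (4),
$$F_{j,l}\ge4(\varepsilon_{j+m-l}-\varepsilon_{j+m+l})-\lambda_{j+m-l,j+m+l}.$$
Hence $\sum_{j\ge s}F_{j,l}\ge-\theta(s)^2\ge-2\theta(s)$ for $1\le l\le m$, and so
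$$-2\sum_{j\ge s}\langle h_j,h_{j+1}\rangle\le2n\theta(s)+\sum_{j=s}^{s+m-1}H_j.\tag{11}$$

Step 4. The recursion. Since $p_j=P_Aq_j$,
$$\|h_j\|^2+2\langle h_j,h_{j+1}\rangle\le\|h_j+h_{j+1}\|^2=4\|p_{j+n}-p_j\|^2\le4\|q_{j+n}-q_j\|^2.$$
Sum over $j\ge s$, insert (10) and (11), and average over $s=k,\dots,2k-1$. Using (8) and the monotonicity of $\|h_j\|$, we obtain
$$k\|h_{3k}\|^2\le48+42n\theta(k)+33n^2/k.$$
The same bound holds for each smaller even lag. With $\varphi(k):=k^{-1/2}+n/k$, it follows that
$$\theta(3k)^2\le48\varphi(k)^2+42\varphi(k)\theta(k).$$
We have $\theta(1)\le2$, $\varphi(k)\le3\varphi(3k)$, and $9(48+42\cdot400)\le400^2$. By induction, $\theta\le400\varphi$ at every power of 3. By monotonicity, $\theta\le1200\varphi$ everywhere. This proves (i).

Final Step. Inserting (i) into Lemma 3.1 gives two geometric sums, each of order $k^{-1/2}$. This proves (ii).

For (iii), take $n=2\lceil\sqrt k\rceil+2$, so that $\theta(k)=O(k^{-1/2})$. By Lemma 2.1(iii),
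$$\sum_{j=k+1}^{k+n-1}\varepsilon_j\le\|a_k-e\|^2-\|a_{k+n}-e\|^2\le2\theta(k).$$
Some $j$ in this range with $j-k$ even thus has $\varepsilon_j\le2\theta(k)/\sqrt k$. For this $j$,
$$d^2(p_k,B)-\delta^2\le\|p_k-q_j\|^2-\delta^2=\|p_k-p_j\|^2+\varepsilon_j\le\theta(k)^2+\varepsilon_j=O(1/k).\qquad\square$$

## 6. Nonnegative Orthant

### 6.1. An Example in Four Dimensions

The following example shows that parts (ii) and (iii) of Theorem 5.1, and part (i) for $n=2$, have the right order.

**Example 6.1.** Fix $k\ge1$ and put $\tau:=(4k+16)^{-1/2}$. Let $B:=\mathbb R^4_+$ and
$$A:=\{(-1+s,\,-1-s,\,\tau s+\xi,\,\tau s-\xi):s,\xi\in\mathbb R\}.$$
Then $v=(1,1,0,0)$ and $-v\in E$. The reflector takes absolute values. As long as $0<|s|\le1$ and $|\xi|\le\tau|s|$, one iteration therefore acts by
$$(s,\xi)\mapsto\Big(\frac{-s+\tau^2|s|}{1+\tau^2},\ \xi\operatorname{sgn}s\Big).$$
Start at $s_0=(-1)^k$ and $\xi_0=\tau/2$, so that $\rho\le2$. Each step reverses the sign of $s$ and reduces $|s|$ by at most $2\tau^2$. Hence $|s_j|\ge1/2$, and the formula applies, for all $j\le k+4$.

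We have $s_k>0$, $\xi_{k+2}=-\xi_k$, and $s_{k+4}=s_k(1-\tau^2)^2/(1+\tau^2)^2$. The third coordinate of $v_k$ is $\tau(s_k-s_{k+1})/2$. One of the last two coordinates of $p_k$ is at most $\tau^3-\tau/2$. Consequently,
$$\|v_k-v\|\ge\tau/2,\qquad d^2(p_k,B)-\delta^2\ge\tau^2/16,$$
$$\|a_{k+2}-a_k\|\ge\tau,\qquad\|a_{k+4}-a_k\|\ge\tau^2.$$

### 6.2. Iterates Four Steps Apart

The slow decay at lag two in this example is caused by a component of period four. The next theorem shows that passing to lag four always removes the term $k^{-1/2}$. By Example 6.1, both of its bounds have the right order.

**Theorem 6.1.** There is an absolute constant $C$ such that, if $B$ is the nonnegative orthant and $A$ is affine, then for all $k\ge1$,
$$\|a_{k+4}-a_k\|\le C\rho/k,\qquad\|v_k\|^2-\delta^2\le C\rho^2/k.$$

Here $E\ne\emptyset$ automatically, since both sets are polyhedral. The proof rests on an inequality for a single coordinate. All constants implied by $O(\cdot)$ are absolute.

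**Lemma 6.1.** Given real numbers $t_0,\dots,t_{11}$, write $q_i:=\max\{t_i,0\}$, $r_i:=\max\{-t_i,0\}$, and $w_i:=|t_i|-t_{i+1}$. For $l\in\{1,2,4\}$, let
$$\Lambda_l:=\sum_{0\le i<j\le10,\ l\mid j-i}\big[(w_i-w_j)^2+4r_iq_j+4r_jq_i\big].$$
Define
$$Q:=q_5(r_0+r_2-r_8-r_{10})+(r_4-r_0)(q_5-q_1)-(r_5-r_1)(q_4-q_0),$$
$$M:=\Lambda_2+\sqrt{\Lambda_4}\,\big(\sqrt{\Lambda_1}+|t_4-t_0|\big).$$
Then $Q=O(M)$.

**Proof.** Write $Q=q_5N+Q'$, where $N:=r_0+r_2-r_8-r_{10}$. Put $\omega:=\sqrt{\Lambda_4}$, $h_i:=t_{i+4}-t_i$ for $0\le i\le6$, and $h:=|h_0|$. Note that $\omega^2\le\Lambda_2\le\Lambda_1$.

Step 1. Signs. In each residue class modulo 4 in $\{0,\dots,10\}$, select an entry $t_j$ of largest modulus. For all $i$ in that class, let $\mu_i$ be this modulus and $s_i\in\{\pm1\}$ the sign of the selected entry. An entry $t_i$ of the opposite sign satisfies $4t_i^2\le4|t_i|\mu_i\le\omega^2$. Thus $|t_i|=s_it_i+O(\omega)$, which gives
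$$t_{i+1}=s_it_i-w_i+O(\omega),\qquad h_{i+1}=s_ih_i+O(\omega).\tag{12}$$
In particular, $|h_i|=h+O(\omega)$. Hence
$$N=O(h+\omega),\qquad Q'=O(h^2+\omega^2),\qquad h\le2\mu_i+O(\omega)\ \text{ for all }i.\tag{13}$$

Step 2. If $N\ne0$, then $\omega q_5=O(M)$. In this case, some $t_i$ with $i\le10$ is negative. Let $\tilde t$ be the 4-periodic sequence that agrees with $t$ at four consecutive indices in $\{0,\dots,10\}$, including $i$. Then $\tilde t_j=t_j+O(h+\omega)$ for $0\le j\le10$. Let $-\alpha<0$ be the minimum of $\tilde t$, let $\beta$ be its maximum, and put $\tilde w_j:=|\tilde t_j|-\tilde t_{j+1}$.

Suppose that $\beta>0$. Since $\tilde t$ passes from $\beta$ to $-\alpha$ in at most three steps, some $\tilde w_j$ is at least $\beta/3$. Just before the minimum, $\tilde w_j\ge\alpha$. Just before the maximum, $\tilde w_j\le\max\{\alpha-\beta,0\}$. Therefore
$$\beta/3\le\max\tilde w-\min\tilde w\le\sqrt{\Lambda_1}+O(h+\omega).$$
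Whatever the sign of $\beta$, we get $q_5=O(\sqrt{\Lambda_1}+h)$, which proves the claim. In particular, $N=O(\omega)$ implies $q_5N=O(M)$.

Step 3. We distinguish three cases.

(a) All signs are equal. If they are positive, then every $r_i$ is $O(\omega)$. So $N=O(\omega)$ and $Q'=O(\omega h+\omega^2)$. If they are negative, then every $q_i$ is $O(\omega)$, and $Q=O(\omega h+\omega^2)$.

(b) The signs alternate. By (12), $t_{i+2}+t_i=-s_{i+1}w_i-w_{i+1}+O(\omega)$. Subtracting the case $i=0$ from the case $i=2$ gives $h=O(\sqrt{\Lambda_2})$, so $Q'=O(\Lambda_2)$. Up to $O(\omega)$, the number $N$ is either $0$ or $h_0+h_2+h_4+h_6$. Since $h_{i+2}=-h_i+O(\omega)$, we have $N=O(\omega)$.

(c) $s_i\ne s_{i+2}$ for some $i$. Then $4\mu_i\mu_{i+2}\le\Lambda_2$, so (13) gives $Q'=O(\Lambda_2)$. If $s_0s_1s_2s_3=-1$, then (12) shows that $t_8-t_0=h_0+h_4$ and $t_{10}-t_2=h_2+h_6$ are $O(\omega)$. Thus $N=O(\omega)$. Otherwise, $s_1\ne s_3$, and so $q_5\mu_3\le\mu_1\mu_3\le\Lambda_2$. Since $N=O(\mu_3+\omega)$ by (13), Step 2 again yields $q_5N=O(M)$. □

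**Proof of Theorem 6.1.** Apply Lemma 6.1 to each coordinate of $a_i,\dots,a_{i+11}$. Let $Q_i$ be the sum of the resulting values of $Q$. By (3), the corresponding sum of the values of $\Lambda_l$ is the sum of $\lambda_{i+\alpha,i+\beta}$ over $0\le\alpha<\beta\le10$ with $l\mid\beta-\alpha$.

Now sum over $i\ge s$, where $s\ge1$. By (2) and Theorem 3.1(i), the totals for $l=1,2,4$ are $O(1)$, $O(1/s)$, and $O(D_{s,s+4})$, respectively. Also, $\sum_{i\ge1}D_{i,i+4}\le14$. The Cauchy-Schwarz inequality gives
$$\sum_{i\ge s}|Q_i|=O\big(1/s+\|a_{s+4}-a_s\|\big).\tag{14}$$

Next, add the identities (4) for the pairs $(i,i+3)$ and $(i+1,i+2)$:
$$D_{i,i+4}=4(\varepsilon_i+\varepsilon_{i+1}-\varepsilon_{i+2}-\varepsilon_{i+3})+4(\sigma_{i,i+3}+\sigma_{i+1,i+2}-\sigma_{i+2,i+1}-\sigma_{i+3,i}).$$
Expand $Q_i$ in the terms $\sigma_{i+\alpha,i+\beta}$ and group them by the lag $\beta-\alpha$. The coefficients add up to $2$ for each of the lags $1$ and $3$, to $-2$ for each of the lags $-1$ and $-3$, and to $0$ for every other lag. Sums over $i\ge s$ of terms with the same lag differ only in their initial terms. Hence
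$$\sum_{i\ge s}D_{i,i+4}=2\sum_{i\ge s}Q_i+O(\gamma_s),\qquad\gamma_s:=\sum_{\alpha=0}^2\varepsilon_{s+\alpha}+\sum_{\alpha,\beta=0}^{10}\sigma_{s+\alpha,s+\beta}.$$
By (2) and (3), $\sum_{s\ge1}\gamma_s=O(1)$. So we can choose $s\in[k,2k]$ with $\gamma_s=O(1/k)$. Then (14) and monotonicity yield
$$kD_{3k,3k+4}=O\big(1/k+\|a_{k+4}-a_k\|\big).$$
For $\kappa_k:=k\|a_{k+4}-a_k\|$, this reads $\kappa_{3k}^2=O(1+\kappa_k)$. Since $\kappa_1\le2$, the numbers $\kappa_k$ are bounded by an absolute constant at the powers of 3. The monotonicity of $\|a_{k+4}-a_k\|$ extends the bound to all $k$.

Finally, $\varepsilon_1\le1$ by (2). For $k\ge2$, Lemma 2.1(iii) gives
$$\varepsilon_k\le\|a_{k-1}-e\|^2-\|a_{k+3}-e\|^2\le2\|a_{k+3}-a_{k-1}\|=O(1/k).\qquad\square$$

## 7. Conclusions

For two convex sets with an attained gap, the gap estimate of the reflection-projection method has the exact dimension-free order $\ln k/\sqrt k$. Obtuseness and self-duality do not improve this order. For a symmetric cone and an affine subspace, the order is $1/\sqrt k$, as for alternating projections. This covers both applications in Ref. 1.

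We leave two questions open. The dimension in Theorem 4.1 grows with $k$, and we have not determined whether the logarithm can occur in a fixed dimension. We also do not know whether Theorem 6.1 extends to the semidefinite cone.

## References

1. Bauschke, H. H., and Kruk, S. G., *Reflection-Projection Method for Convex Feasibility Problems with an Obtuse Cone*, Journal of Optimization Theory and Applications, Vol. 120, pp. 503–531, 2004.
2. Beck, A., *First-Order Methods in Optimization*, SIAM, Philadelphia, Pennsylvania, 2017.
3. Rotaru, T., Glineur, F., and Patrinos, P., *Exact Worst-Case Convergence Rates of Gradient Descent: A Complete Analysis for All Constant Stepsizes over Nonconvex and Convex Functions*, arXiv:2406.17506, 2024.
4. Kim, J., *A Proof of the Exact Convergence Rate of Gradient Descent*, arXiv:2412.04427, 2024.
5. Wang, B., Ma, S., Yang, J., and Zhou, D., *Relaxed Proximal Point Algorithm: Tight Complexity Bounds and Acceleration without Momentum*, arXiv:2410.08890, 2024.
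6. Shamir, O., and Zhang, T., *Stochastic Gradient Descent for Non-Smooth Optimization: Convergence Results and Optimal Averaging Schemes*, Proceedings of the International Conference on Machine Learning, 2013.
7. Harvey, N. J. A., Liaw, C., Plan, Y., and Randhawa, S., *Tight Analyses for Non-Smooth Stochastic Gradient Descent*, Proceedings of the Conference on Learning Theory, 2019.
8. John, F., and Nirenberg, L., *On Functions of Bounded Mean Oscillation*, Communications on Pure and Applied Mathematics, Vol. 14, pp. 415–426, 1961.
9. Taylor, A. B., Hendrickx, J. M., and Glineur, F., *Exact Worst-Case Performance of First-Order Methods for Composite Convex Optimization*, SIAM Journal on Optimization, Vol. 27, pp. 1283–1313, 2017.
10. Barker, G. P., and Foran, J., *Self-Dual Cones in Euclidean Spaces*, Linear Algebra and Its Applications, Vol. 13, pp. 147–155, 1976.
11. Faraut, J., and Korányi, A., *Analysis on Symmetric Cones*, Oxford University Press, Oxford, UK, 1994.
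12. Powers, R. T., and Størmer, E., *Free States of the Canonical Anticommutation Relations*, Communications in Mathematical Physics, Vol. 16, pp. 1–33, 1970.
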